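# The Price of Dropping the Phase Constraints in Vectorial Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vectorial phase retrieval recovers two signals from their Fourier magnitudes and those of two interferences. The problem becomes linear once the unknown phases are allowed to be arbitrary complex numbers. We ask how much stability this relaxation gives up at a given pair of signals. We consider discrete 1-D signals in a known time window, with magnitudes measured at all frequencies and errors measured in $L^2$ up to a global phase. Let $\kappa$ be the best Lipschitz constant for recovering the pair, and let $\gamma^2$ be the energy-normalized spectral gap of the relaxed problem. First, we prove that every pair satisfies $c\kappa\le 1/\gamma\le C\kappa^{5/2}\log^2(2+\kappa)$, with constants independent of the signal length. Next, we show that the exponent $5/2$ cannot be lowered. Finally, we show that $1/\gamma$ is, up to constants, the worst-case noise amplification of an eigenvector version of the linear algorithm. This last result assumes small noise at every frequency and oversampling by a factor of order $\kappa^2$.

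**Index Terms**—Cheeger inequality, corona problem, spectral relaxation, stability, vectorial phase retrieval.

## I. INTRODUCTION AND MAIN RESULTS

A 1-D signal of finite duration is rarely determined by its Fourier magnitude, because any root of its $z$-transform can be reflected across the unit circle. Raz, Dudovich and Nadler [1] showed that this ambiguity disappears when two signals without a common root are measured together with their interferences. They called the resulting problem *vectorial phase retrieval* (VPR).

Their algorithm drops the requirement that the unknown phases have modulus one, solves the remaining linear problem, and normalizes the solution afterwards. The same device is used in double blind holography [2]. Without noise it is exact. With noise, the simulations in [1] indicate that its error is governed by a spectral gap.

A small gap has two possible explanations. Another pair of signals may have almost the same measurements, in which case no algorithm can do well. Alternatively, the relaxation may have created approximate solutions that are far from any vector of phases. We therefore ask: *can the relaxed problem be arbitrarily unstable at signals where the original problem is stable, and if not, how large is the loss?*

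*1) Main Results:* We compare the best Lipschitz constant $\kappa$ of the original problem with the spectral gap $\gamma^2$ of the relaxed one. Both are defined in Section II, for a known time window and complete spectra.

1. *A length-independent bound:* For every pair of signals, $c\kappa\le1/\gamma\le C\kappa^{5/2}\log^2(2+\kappa)$, where $c$ and $C$ are absolute constants. Thus a small gap always reflects an instability of VPR itself.
2. *The exact exponent:* The upper bound fails with any exponent below $5/2$. In particular, the quadratic loss familiar from Cheeger's inequality does not hold here.
3. *Sampled spectra:* For signals of length $\tau$, given $n\ge C\kappa^2\tau$ frequencies and small noise at each, an eigenvector algorithm has worst-case noise amplification of order $1/\gamma$.

*2) Related Works:* Jaganathan and Hassibi [3] solved VPR by a semidefinite program. For real signals, Walk and Hassibi [4] bounded its error in terms of the signal length and the singular values of two Sylvester matrices. Flamant *et al.* [5] refined the uniqueness condition and compared Sylvester-based and iterative algorithms numerically. Fricain *et al.* [6] bounded solutions of the Bézout equation, and inverses of Sylvester matrices, by $C\delta^{-2}$. Here $\delta$ measures how far two polynomials are from sharing a root, and $C$ depends on their degrees. We know of no earlier length-independent comparison of the relaxed and constrained VPR problems.

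Cheeger constants and Laplacian gaps bound stability in several other phase retrieval models [7]–[9]. For synchronization on graphs, Bandeira, Singer and Spielman [10] compared a phase-constrained minimum with its spectral relaxation. Their rounding uses the graph structure of the quadratic form, which a support constraint does not provide.

Our closest analytic precedent is the corona theorem with its bound $C\delta^{-2}\log(e/\delta)$, which is nearly optimal [11]–[13]. We use Wolff's proof of that theorem, the Helson–Szegő argument [14], and a Bellman function of the type used in [15]. The ingredient that produces the exponent $5/2$ is a randomized rounding, in which roots are flipped at the points of a thinned Poisson process.

Section II defines the two problems, and Section III compares them. Section IV treats sampled measurements, and Section V discusses the scope of the results. All proofs are in the appendices.

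## II. PROBLEM SETUP

*Notations:* The unit disc and circle are $\mathbb D$ and $\mathbb T$. An integral with no indicated measure is an average over $\mathbb T$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(\mathbb T)$ norm, and $\|x\|_w^2=\int|x|^2w$. The Hardy spaces are $H^p$. The projections onto strictly negative and strictly positive powers of $z$ are $P_-$ and $P_+$. For vectors in $\mathbb C^2$, $F\wedge G=F_1G_2-F_2G_1$. Unless stated otherwise, $c$, $C$ and the constants implied by $\lesssim$ and $\asymp$ are absolute.

*1) Measurements:* Let $\mathcal P$ be the space of pairs of complex polynomials of degree at most $d=\tau-1$. We identify two signals in a window of length $\tau$ with their $z$-transform $F=(F_1,F_2)\in\mathcal P$, and assume $F\ne0$. The VPR data are $M(F(z))$ for $z\in\mathbb T$, where

$$M(v)=\big(|v_1|,\ |v_2|,\ |v_1+v_2|,\ |v_1+iv_2|\big).\tag{1}$$

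*2) The Best Possible Stability:* Define

$$\kappa=\sup_{G\in\mathcal P\setminus\mathbb TF}\frac{\operatorname{dist}(G,\mathbb TF)}{\|M(G)-M(F)\|}.\tag{2}$$

Nonlinear least squares recovers $F$ with error at most $2\kappa$ times the norm of the noise. Conversely, $M(G)$ can be presented as a noisy version of $M(F)$. Hence any method that is exact on a dense set of pairs has worst-case noise amplification at least $\kappa$.

*3) The Relaxation:* At each frequency, the data determine $F(z)$ up to one phase. What remains is to find the phases that place the signals inside the window. Put $w=|F|^2$, and for $x\in L^2(w)$ let

$$R(x)=\operatorname{dist}(xF,\mathcal P),\qquad D(x)=\min_{\beta\in\mathbb C}\|x-\beta\|_w.\tag{3}$$

Here $x$ is a candidate phase function divided by the true one. The quantity $R(x)^2$ is the energy outside the window, which is the support functional of [1] with the interference equations imposed exactly. The quantity $D(x)$ is the distance to the trivial solutions. Taking infima over nonconstant functions, set

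$$h=\inf_{|u|=1}\frac{R(u)}{D(u)},\qquad\gamma=\inf_x\frac{R(x)}{D(x)}.\tag{4}$$

Then $0\le\gamma\le h\le1$, and $\gamma^2$ is the spectral gap of $R^2$ in $L^2(w)$. The two constants differ only in the constraint $|u|=1$. The next lemma shows that $h$ measures the stability of the original problem.

**Lemma 1:** For all $v,v'\in\mathbb C^2$,

$$|M(v)-M(v')|\asymp\operatorname{dist}(v',\mathbb Tv).\tag{5}$$

Moreover, $\kappa\asymp1/h$ for every $F$.

## III. STABILITY OF THE RELAXED PROBLEM

**Theorem 1:** There is an absolute constant $c>0$ such that, for every $\tau$ and every nonzero $F\in\mathcal P$,

$$c\,\frac{h^{5/2}}{\log^2(e/h)}\le\gamma\le h,\tag{6}$$

where the left side is zero if $h=0$.

*Remark:* By Lemma 1, the gap bounds the global nonconvex quantity (2) from both sides:

$$\gamma^{-2/5}\log^{-4/5}(e/\gamma)\lesssim\kappa\lesssim\gamma^{-1}.\tag{7}$$

The proof, in Appendix II, uses only two kinds of phase functions: small real perturbations of the phase, and simultaneous root flips. Near-common roots account for a factor $h^{-2}$ in $1/\gamma$. A further factor $h^{-1/2}$ arises because, up to a logarithm, $1/h$ different amplitude scales can interact. The following theorem shows that both losses can occur in the same pair.

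**Theorem 2:** For every integer $K\ge2$ and every sufficiently large integer $N$, there are a length $\tau$ and a pair $F\in\mathcal P$ with

$$h\ge c_KN^{-1},\qquad\gamma\le C_KN^{-5/2+1/K}.$$

Consequently, no inequality $\gamma\ge ch^p$ with $p<5/2$ holds uniformly in $\tau$ and $F$.

## IV. THE LINEAR ALGORITHM WITH SAMPLED SPECTRA

Let $z_1,\dots,z_n$ be the $n$th roots of unity, and let $\|\cdot\|_n$ be the root mean square over these points. For $n\ge\tau$ this norm equals $\|\cdot\|$ on $\mathcal P$. The corresponding orthogonal projection $\Pi$ onto $\mathcal P$ is truncation to the window.

Table I gives the algorithm that we analyze. It is the weighted eigenvector relaxation mentioned in [1, Sec. V-A], with the spectral energy as weight and with the relative phases fitted first.

**TABLE I. EIGENVECTOR ALGORITHM FOR VPR**

| Step | Operation |
|---|---|
| Input | $y_j=M(F(z_j))+\eta_j\in\mathbb R^4$ for $j=1,\dots,n$, and $\tau$. |
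| 1 | For each $j$, let $\tilde F(z_j)\in\mathbb C^2$ be a least squares solution of $M(v)=y_j$. |
| 2 | Minimize $\lVert(I-\Pi)(x\tilde F)\rVert_n$ over $x\in\mathbb C^n$ with $\lVert x\tilde F\rVert_n=\lVert\tilde F\rVert_n$. |
| 3 | Set $u_j=x_j/\lvert x_j\rvert$, choosing any phase if $x_j=0$. |
| Output | $\hat F=\Pi(u\tilde F)$. |

**Theorem 3:** There are absolute constants $c,C>0$ with the following property. Suppose that $h>0$ and $n\ge C\tau/h^2$. If $|\eta_j|\le c\gamma|F(z_j)|$ for all $j$, then

$$\operatorname{dist}(\hat F,\mathbb TF)\le C\|\eta\|_n/\gamma.\tag{8}$$

Conversely, there are arbitrarily small nonzero $\eta$ for which $\operatorname{dist}(\hat F,\mathbb TF)\ge c\|\eta\|_n/\gamma$.

Under these assumptions, the algorithm amplifies noise by at most $C\kappa^{5/2}\log^2(2+\kappa)$. By Theorem 2, this exponent is exact for the algorithm itself, including its final projection onto phases.

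## V. SUMMARY AND DISCUSSION

A family of signal pairs, of arbitrary lengths, is uniformly stable for VPR exactly when its relaxed spectral gaps are bounded below. In the worst case the relaxation raises the condition number to the power $5/2+o(1)$.

Three restrictions should be kept in mind. The window is known and errors are measured up to a global phase, so a time shift that nearly fits the window counts as an error. The noise is worst-case. Finally, $\kappa$ and $h$ refer to complete spectra. We have not determined whether (6) holds when both constants are defined on a grid of only $2\tau$ frequencies, or whether its logarithmic factor is needed.

## APPENDIX I
## PROOF OF LEMMA 1

The upper bound in (5) is immediate. For the lower bound, rotate $v'$ so that $\langle v,v'\rangle\ge0$. The matrix $vv^H$ is a fixed linear function of the squared entries of $M(v)$. Hence, in Frobenius norm,

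$$|vv^H-v'v'^H|\lesssim|M(v)-M(v')|\,(|v|+|v'|).$$

On the other hand,

$$|vv^H-v'v'^H|^2=|v|^4+|v'|^4-2\langle v,v'\rangle^2\ge\tfrac12|v-v'|^2|v+v'|^2.$$

Since $|v+v'|^2\ge|v|^2+|v'|^2$, (5) follows.

Now normalize $\|F\|=1$. For $|u|=1$ and $\beta=\int uw$, we have

$$\operatorname{dist}(uF,\mathbb TF)^2=2(1-|\beta|)\le2(1-|\beta|^2)=2D(u)^2.$$

Given $G\in\mathcal P$, use (5) to choose $u$ with $\|G-uF\|\lesssim\|M(G)-M(F)\|$. As $R(u)\le\|G-uF\|$, we get $\operatorname{dist}(G,\mathbb TF)\le(1+\sqrt2/h)\|G-uF\|$. Thus $\kappa\lesssim1/h$.

Conversely, given $u$, let $G$ be the projection of $uF$ onto $\mathcal P$. Then

$$D(u)\le R(u)+\operatorname{dist}(G,\mathbb TF)\le(1+C\kappa)R(u).$$

Taking $G=0$ in (2) gives $\kappa\gtrsim1$, and so $1/h\lesssim\kappa$. ∎

## APPENDIX II
## PROOF OF THEOREM 1

We may assume $h>0$. Put $L=\log(e/h)$.

### A. Reduction to One End of the Window

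Let $F^\#=z^d\bar F\in\mathcal P$. Then

$$R(x)^2=\|P_-(xF)\|^2+\|P_-(\bar xF^\#)\|^2.\tag{9}$$

For real $x\in L^2(w)$, the functions $(e^{itx}-1)/(it)$ converge to $x$ in $L^2(w)$ as $t\to0$. Hence $hD(x)\le R(x)$ for real $x$. If $F(\zeta)=0$ for some $\zeta\in\mathbb T$, the real function $i(z+\zeta)/(z-\zeta)$ violates this inequality. So $w$ is bounded below, and $L^2(w)=L^2$ as sets.

For real $x$, the function $\tilde x=i(P_-x-P_+x)$ is real, and $R(\tilde x)=R(x)$ by (9). Therefore $D(\tilde x)\le h^{-1}\|x\|_w$. This extends to complex $x$ by separating real and imaginary parts. Since $2P_-x$ and $x-i\tilde x$ differ by a constant,

$$D(P_-x)\le h^{-1}\|x\|_w\qquad(x\in L^2).\tag{10}$$

Let $b_a(z)=\frac{|a|}{a}\frac{a-z}{1-\bar az}$, with $b_0=z$. Taking $u=\bar B$ in (4) gives, for every finite Blaschke product $B$,

$$D(B)\le h^{-1}\|P_-(\bar BF)\|.\tag{11}$$

On $\mathbb T$, the function $\bar b_a$ is affine in $k_a=1/(z-a)$. So (11) implies

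$$hD(k_a)\le|F(a)|(1-|a|^2)^{-1/2}\qquad(a\in\mathbb D).\tag{12}$$

**Proposition 1:** Let $F$ be $\mathbb C^2$-valued, analytic near $\overline{\mathbb D}$ and nonzero on $\mathbb T$. Suppose that (10) and (11) hold for some $0<h\le1$. Then, for all $x\in L^2$,

$$D(P_-x)\lesssim h^{-5/2}L^2\,\|P_-(xF)\|.$$

The pairs $F$ and $F^\#$ have the same $w$ and the same constant $h$. Also $D(x)\le D(P_-x)+D(P_-\bar x)$. Applying the proposition to $(F,x)$ and $(F^\#,\bar x)$ therefore proves Theorem 1, by (9). The rest of this appendix proves the proposition.

### B. Standard Facts

Write $\mathcal Hy$ for the harmonic extension of $y$. The Carleson norm of a positive measure on $\mathbb D$ is

$$\|\nu\|_{\mathcal C}=\sup_{a\in\mathbb D}\int\frac{1-|a|^2}{|1-\bar az|^2}\,d\nu(z).$$

We use the following known results.

* **(F1)** For $y\in H^p$, $\int|y|^pd\nu\lesssim\|\nu\|_{\mathcal C}\int|y|^p$ [11, Ch. II].
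* **(F2)** If $\prod_{j\ne k}|b_{a_j}(a_k)|\ge\delta$ for all $k$, then the measure with mass $1-|a_k|^2$ at each $a_k$ has Carleson norm $\lesssim\log(e/\delta)$ [11, Ch. VII].
* **(F3)** For $3/2\le p\le5/2$, the norm of $P_+$ on $L^p(v)$ is at most $C[v]_{A_p}^C$. Here $[v]_{A_p}$ is the supremum over arcs of $(\operatorname{avg}v)(\operatorname{avg}v^{-1/(p-1)})^{p-1}$. See [16] for the sharp power.
* **(F4)** A Poisson process $\Xi$ with finite nonatomic intensity $\Lambda$ satisfies $\mathbb E\prod_{a\in\Xi}(1+s(a))=\exp\int s\,d\Lambda$ for $s\ge0$. It also satisfies Mecke's formula $\mathbb E\sum_{a\in\Xi}\Phi(a,\Xi\setminus\{a\})=\int\mathbb E\,\Phi(a,\Xi)\,d\Lambda(a)$ for nonnegative or integrable $\Phi$ [17].

With $d\lambda=\frac2\pi\log\frac1{|z|}\,dA$, where $dA$ is area measure, Green's formula reads

$$\int U-U(0)=\int\partial\bar\partial U\,d\lambda.\tag{13}$$

If $U$ is smooth on $\overline{\mathbb D}$ and subharmonic, then

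$$\|\partial\bar\partial U\,d\lambda\|_{\mathcal C}\lesssim\sup_{\mathbb D}(\mathcal HU-U).\tag{14}$$

Indeed, (13) handles the region $|z|\le1/2$. Elsewhere $\frac{1-|a|^2}{|1-\bar az|^2}\log\frac1{|z|}\lesssim\log\frac1{|b_a(z)|}$, and Green's formula at $a$ applies.

### C. Normalization of the Weight

For a disc automorphism $\varphi$, replace $F$ by $\sqrt{\varphi'}\,F\circ\varphi$ and $x$ by $x\circ\varphi$. The first map is unitary on $L^2$ and maps $H^2$ onto itself. The second commutes with $P_-$ up to constants and preserves Blaschke products. Thus the hypotheses and conclusion of Proposition 1 are unchanged. After scaling $F$ and moving the conformal barycenter [18] of $w$ to the origin, we may assume

$$\int w=1,\qquad\int zw=0.\tag{15}$$

Let $W=\mathcal Hw$, and let $\phi$ be the outer function with $|\phi|^2=w$ on $\mathbb T$. It is analytic and nonzero near $\overline{\mathbb D}$. Put $\alpha=h/8$.

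**Lemma 2:** The operators $P_\pm$ have norm at most $2/h$ on $L^2(w)$ and on $L^2(1/w)$. Moreover, in $\mathbb D$,

$$\tfrac14h^2W\le|F|^2\le|\phi|^2\le W,\tag{16}$$

$$\mathcal H(w^s)\le Ch^{-C}W^s\qquad(|s|\le1+\alpha).\tag{17}$$

*Proof:* By (15), $1$ and $\bar z$ are orthonormal in $L^2(w)$. Bessel's inequality gives $\|y\|_w^2\le D(y)^2+D(zy)^2$. For $y=P_-x$, the function $zy$ differs from $P_-(zx)$ by a constant. So (10) bounds $P_-$ on $L^2(w)$. Conjugation and duality give the other operator bounds.

By (15), $\int|z-\zeta|^2w(\zeta)=2$ for every $z\in\mathbb T$. Hence

$$D(k_a)^2=\frac12\iint\frac{|z-\zeta|^2w(z)w(\zeta)}{|z-a|^2|\zeta-a|^2}\ge\frac14\int\frac{w}{|z-a|^2}=\frac{W(a)}{4(1-|a|^2)}.$$

With (12), this proves the first inequality in (16). The other two follow from subharmonicity.

For (17) we follow [14]. Let $\rho=(1-h^2/4)^{1/2}$. The bound on $P_+$ gives

$$\Big|\int y_1y_2w\Big|\le\rho\|y_1\|_w\|y_2\|_w\qquad(y_1\in zH^2,\ y_2\in H^2).$$

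By factorization in $H^1$ and duality, some $k\in H^\infty$ satisfies $|w/\phi^2-k|\le\rho$. Thus $\Psi=k\phi^2$ satisfies $|\Psi-w|\le\rho w$ on $\mathbb T$, and hence $|\Psi-W|\le\rho W$ in $\mathbb D$. It follows that

$$h^2W/8\le|\Psi|\le2W,\qquad|\arg\Psi|\le\pi/2-h/2.$$

For $|s|\le1+\alpha$ we have $|s\arg\Psi|\le\pi/2-h/4$, so $w^s\le Ch^{-C}\Re\Psi^s$ on $\mathbb T$. Taking harmonic extensions proves (17). ∎

### D. Random Root Flips

**Lemma 3:** Let $B=\prod_kb_{a_k}$ have finitely many distinct zeros, and put $\delta_k=\prod_{j\ne k}|b_{a_j}(a_k)|$. Then

$$D(B)^2\lesssim h^{-2}\sum_k(1-|a_k|^2)|F(a_k)|^2\delta_k^{-4}.$$

*Proof:* We have $P_-(\bar BF)=\sum_k\frac{F(a_k)}{B'(a_k)(z-a_k)}$ and $|B'(a_k)|=\delta_k/(1-|a_k|^2)$. By duality,

$$\|P_-(\bar BF)\|\le\sup_y\sum_k(1-|a_k|^2)\,\delta_k^{-1}|F(a_k)||y(a_k)|,$$

where $y$ ranges over the unit ball of $\mathbb C^2$-valued $H^2$. Group the points by $2^{-m-1}<\delta_k\le2^{-m}$. Then (F1) and (F2) give

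$$\sum_k(1-|a_k|^2)\delta_k^2|y(a_k)|^2\lesssim\sum_{m\ge0}(m+1)4^{-m}\lesssim1.$$

The Cauchy–Schwarz inequality and (11) finish the proof. ∎

For $f\in L^2(w)$, define

$$g=\Big(f-\int fw\Big)w,\qquad g_+=P_+g,\qquad Tf(a)=\frac{g_+(a)}{|F(a)|^2}.\tag{18}$$

In the next two lemmas, $\nu$ is an absolutely continuous measure with $\|\nu\|_{\mathcal C}\le1$, and $d\mu=|\phi|^2d\nu$. By (F1),

$$\int|y|^2d\mu\lesssim\|y\|_w^2\qquad(y\in H^2).\tag{19}$$

**Lemma 4:** For all $t>0$, $\ \mu\{|Tf|>t\}\lesssim h^{-4}t^{-2}\|f\|_w^2$.

*Proof:* Assume $\|f\|_w=1$. Let $\epsilon>0$ be a small absolute constant, to be fixed below. Implied constants do not depend on $\epsilon$ until then. Set

$$\Omega=\{a\in\mathbb D:(1-|a|^2)W(a)<\epsilon\}.$$

Cauchy's formula gives $|g_+(a)|^2\le W(a)/(1-|a|^2)$. Outside $\Omega$ this is at most $W(a)^2/\epsilon$, so $|Tf|^2\le16h^{-4}/\epsilon$ there by (16). Since $\mu(\mathbb D)\lesssim1$ by (19), Chebyshev's inequality handles $\mathbb D\setminus\Omega$.

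Now let $\xi\ne0$, and let $E\subset\Omega$ be a compact set on which $|Tf-\xi|\le|\xi|/4$. It suffices to prove $\mu(E)\lesssim h^{-4}|\xi|^{-2}$. Indeed, each annulus $2^mt\le|\cdot|\le2^{m+1}t$ is covered by a bounded number of such discs, and the resulting series in $m\geq0$ converges.

*The random product.* Let $\Xi$ be a Poisson process on $E$ with intensity

$$d\Lambda(a)=\frac{\epsilon h^2\,d\mu(a)}{(1-|a|^2)|F(a)|^2}.$$

By (16), $(1-|a|^2)d\Lambda\le4\epsilon\,d\nu$. Therefore

$$\int(1-|b_z(a)|^2)\,d\Lambda(z)\le4\epsilon\qquad(a\in\mathbb D).\tag{20}$$

Call $a$ and $z$ neighbors if $|b_z(a)|\le1/2$. Let $B$ be the product of $b_a$ over those $a\in\Xi$ that have no other neighbor in $\Xi$. For fixed $a$, let $I_a$ be the event that $\Xi$ contains no neighbor of $a$. If $a$ is added to $\Xi$, it is retained exactly on $I_a$, and in that case $B$ becomes $b_aB$.

We have $s^{-2}\le1+20(1-s)$ for $1/4\le s\le1$. So (20) and (F4) give

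$$\Pr(I_a^c)\le6\epsilon,\qquad\mathbb E\big[1_{I_a}|B(a)|^{-4}\big]\le e^{80\epsilon}\le2.\tag{21}$$

Lemma 3 and Mecke's formula now yield

$$\mathbb E\,D(B)^2\lesssim h^{-2}\int(1-|a|^2)|F(a)|^2d\Lambda=\epsilon\mu(E).\tag{22}$$

*Its correlation with $g$.* Write $\beta(B)=\int Bw$ and $S=-\beta(B)\int g\bar B$. The factor $\beta(B)$ removes the global phase of $B$. Since $\int g=0$, we have $|S|\le D(B)$. By residues,

$$\int g\bar B=\int\frac{g_+}{B}=-\sum_{B(a)=0}\frac{(1-|a|^2)g_+(a)}{|a|\,(B/b_a)(a)}.$$

A second use of Mecke's formula gives

$$\mathbb ES=\epsilon h^2\int_ETf\,\chi\,d\mu,\qquad\chi(a)=\frac1{|a|}\,\mathbb E\Big[1_{I_a}\frac{\beta(b_aB)}{B(a)}\Big].\tag{23}$$

We show that $\chi$ is close to $1$ on average. Since $W(a)\ge(1-|a|^2)/4$, every $a\in\Omega$ has $1-|a|^2<2\sqrt\epsilon$. A direct calculation gives

$$\big\|b_a-|a|^{-1}\big\|_w^2=(1-|a|^2)W(a)/|a|^2.$$

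Thus $|\beta(b_aB)-\beta(B)|\le\|b_a-1\|_w\lesssim\sqrt\epsilon$ on $E$. By (21) and Cauchy–Schwarz,

$$|\chi(a)-1|\lesssim\sqrt\epsilon+\big(\mathbb E|B(a)-\beta(B)|^2\big)^{1/2}.$$

By (19) and (22), $\int\mathbb E|B-\beta(B)|^2d\mu\lesssim\epsilon\mu(E)$. Hence $\int_E|\chi-1|\,d\mu\le C\sqrt\epsilon\,\mu(E)$.

Fix $\epsilon$ so that $C\sqrt\epsilon\le1/5$. Then (22) and (23) give

$$\tfrac12\epsilon h^2|\xi|\,\mu(E)\le|\mathbb ES|\lesssim\sqrt{\epsilon\mu(E)},$$

which is the required bound. ∎

**Lemma 5:** $\int|Tf|^2d\mu\lesssim h^{-5}L\,\|f\|_w^2$.

*Proof:* Let $p=2\pm\alpha$. Averages over arcs are dominated by Poisson averages, so (17) gives $[w^{1-p}]_{A_p}\le Ch^{-C}$. Apply (16), then (F1) to $g_+\phi^{(2-2p)/p}$, and then (F3):

$$\int|Tf|^pd\mu\lesssim h^{-2p}\int|g_+|^pw^{1-p}\lesssim h^{-C}\int|f|^pw.$$

For $\Gamma>1$ and $t>0$, split $f$ according to $|f|<t/\Gamma$, $\ t/\Gamma\le|f|\le\Gamma t$, and $|f|>\Gamma t$. Use the exponent $2+\alpha$ on the first piece, Lemma 4 on the second, and the exponent $2-\alpha$ on the third. This bounds $\mu\{|Tf|>3t\}$ by a constant times

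$$\frac{h^{-C}}{t^{2+\alpha}}\int_{|f|<t/\Gamma}|f|^{2+\alpha}w+\frac{h^{-4}}{t^2}\int_{t/\Gamma\le|f|\le\Gamma t}|f|^2w+\frac{h^{-C}}{t^{2-\alpha}}\int_{|f|>\Gamma t}|f|^{2-\alpha}w.$$

Integrating against $t\,dt$ gives

$$\int|Tf|^2d\mu\lesssim\big(h^{-4}\log\Gamma+h^{-C}\alpha^{-1}\Gamma^{-\alpha}\big)\|f\|_w^2.$$

Choose $\log\Gamma=C'L/\alpha$ with $C'$ sufficiently large. ∎

### E. A Derivative Estimate

**Lemma 6:** For every trigonometric polynomial $g$, with $g_+=P_+g$,

$$\int|g_+'|^2W^{-1}d\lambda\lesssim h^{-1}L\,\|g\|_{1/w}^2.$$

*Proof:* Extend $g$ harmonically, so that $\partial g=g_+'$. For smooth $U>0$,

$$\partial\bar\partial\frac{|g|^2}{U}=\frac{|\partial g-g\,\partial U/U|^2+|\bar\partial g-g\,\bar\partial U/U|^2}{U}-\frac{|g|^2\,\partial\bar\partial U}{U^2}.\tag{24}$$

Taking $U=W$ and using (13), we obtain

$$\int|g_+'-g\,\partial W/W|^2\,W^{-1}d\lambda\le\|g\|_{1/w}^2.$$

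Next let $V=\mathcal H(w\log w)-W\log W$. It vanishes on $\mathbb T$, and $\partial\bar\partial V=-|\partial W|^2/W$. Jensen's inequality and (17) give

$$0\le V\le\frac W\alpha\log\frac{\mathcal H(w^{1+\alpha})}{W^{1+\alpha}}\le AW,\qquad A=CL/h.$$

Now take $U=W+V/A$ in (24). Since $W\le U\le2W$, (13) yields

$$\int|g|^2|\partial W|^2W^{-3}d\lambda\le4A\|g\|_{1/w}^2.$$

The two integral bounds prove the lemma. ∎

### F. Proof of Proposition 1

We now follow Wolff's method. Put

$$\theta=F/\phi,\qquad q=\log|\theta|^2,\qquad J=\theta\wedge\theta',\qquad\omega=|J|/|\theta|^2.$$

Then $\partial\bar\partial q=\omega^2$, and $-2L\le q\le0$ by (16). Apply (14) to the subharmonic functions $q$, $(q+2L)^2$ and $(\log|\phi|^2)^2$. This gives

$$\|\omega^2d\lambda\|_{\mathcal C}\lesssim L,\qquad\big\||\partial q|^2d\lambda\big\|_{\mathcal C}+\big\||\phi'/\phi|^2d\lambda\big\|_{\mathcal C}\lesssim L^2.\tag{25}$$

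For the third function, $\mathcal HU-U$ is the Poisson variance of $\log w$. It is $O(L^2)$ by (17) with $s=\pm1$.

By density we may take $x$ to be a trigonometric polynomial. By duality, it suffices to bound $\int gP_-x=\int g_+x$ for trigonometric polynomials $g$ with $\int g=0$ and $\|g\|_{1/w}=1$. Define

$$r=P_-(xF),\qquad G=xF-r,\qquad X=F^HG/|F|^2,\qquad Y=\theta\wedge G.$$

The functions $G$ and $Y$ are analytic. On $\mathbb T$ we have $|Y|\le|r|$ and $|x-X|\le|r|/|F|$. By Lemma 2,

$$\Big|\int g_+(x-X)\Big|\le2h^{-1}\|r\|.$$

It remains to bound $\int g_+X$. Differentiation gives

$$\bar\partial X=\frac{\overline{(F\wedge F')}\,(F\wedge G)}{|F|^4}=\frac{\bar JY}{\phi|\theta|^4}.$$

Since $g_+(0)=0$, formula (13) yields

$$\Big|\int g_+X\Big|\le\int\frac{\omega|\phi|}{|F|^2}\big(|g_+'Y|+|g_+Z|\big)d\lambda,\qquad Z=Y'-Y\Big(\frac{\phi'}\phi+2\partial q\Big).\tag{26}$$

By (13), (25) and (F1),

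$$\int|Y|^2\omega^2d\lambda\lesssim L\|r\|^2,\qquad\int|Z|^2d\lambda\lesssim L^2\|r\|^2.$$

By (16), $|\phi|^2/|F|^4\le16h^{-4}/W$. So Cauchy–Schwarz and Lemma 6 bound the first term of (26) by $Ch^{-5/2}L\|r\|$.

For the second term, put $f=g/w$, so that $\|f\|_w=1$, and apply Lemma 5 with $d\nu=\omega^2d\lambda/(CL)$. That term is at most

$$\Big(\int|Tf|^2|\phi|^2\omega^2d\lambda\Big)^{1/2}\Big(\int|Z|^2d\lambda\Big)^{1/2}\lesssim h^{-5/2}L^2\|r\|.$$

This proves Proposition 1, and with it Theorem 1. ∎

## APPENDIX III
## PROOF OF THEOREM 2

In this appendix constants may depend on $K$, and $N$ is large in terms of $K$.

### A. The Construction

Let $t=2^{-N}$ and $v=|1+t-z|$. We first show that

$$\|P_\pm x\|_v\lesssim N\|x\|_v.\tag{27}$$

The function $\Psi=(1+t-z)^{1-1/N}$ satisfies $|\Psi|\asymp v$ and $\cos\arg\Psi\ge1/N$. Hence $\big||\Psi|-\Psi/N\big|\le(1-N^{-2})^{1/2}|\Psi|$. Also $\int y_1y_2\Psi=0$ for $y_1\in zH^2$ and $y_2\in H^2$. So in $L^2(|\Psi|)$, the sine of the angle between the range and the kernel of $P_+$ is at least $1/N$. This and conjugation prove (27).

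For $k=1,\dots,N$, put

$$s_k=2^{-k},\quad r_k=s_k/N,\quad a_k=(1-r_k)e^{is_k},\quad\Delta_k=\{|z-a_k|\le r_k/2\},$$

and let $B=\prod_kb_{a_k}$. For $z\in\Delta_k$ and $j\ne k$,

$$1-|b_{a_j}(z)|^2\lesssim N^{-2}2^{-|j-k|}.\tag{28}$$

In particular, $|B|\gtrsim1$ on $\partial\Delta_k$. Since $v\lesssim s_k+|z-a_k|$, we also have

$$\int\frac v{|z-a_k|^2}\lesssim N,\qquad\sum_k\int\frac v{|z-a_k|}\lesssim N.\tag{29}$$

By polynomial approximation, choose a polynomial $\psi$ that is divisible by $\prod_k(1-\bar a_kz)^K$ and satisfies

$$|\psi(z)(1+t-z)^{-1/2}-1|\le1/2\quad\text{on }\overline{\mathbb D}.$$

Let $\varepsilon\in\mathbb C$ have modulus $N^{-1/K}$. We will choose its argument first, and then a large $d>\deg\psi$. With $\psi^\#=z^d\bar\psi$, define

$$F=\psi\vartheta,\qquad\vartheta=\Big(B^K,\ \varepsilon^{K-1}(B-\varepsilon)+\psi^\#/\psi\Big).\tag{30}$$

Then $F\in\mathcal P$. On $\mathbb T$ we have $1\le|\vartheta|\le2$, so $w\asymp v$.

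The terms involving $B$ adapt the usual high-multiplicity examples for corona lower bounds; see [13] and its references. The term $\psi^\#/\psi$ makes the other end of the window well conditioned. It tends to zero on each $\Delta_k$ as $d\to\infty$. At every point, either $|B|\ge|\varepsilon|/2$ or $|B-\varepsilon|\ge|\varepsilon|/2$. Hence, for large $d$,

$$|\vartheta|\gtrsim|\varepsilon|^K=1/N\quad\text{on every }\Delta_k.\tag{31}$$

### B. The Upper Bound on $\gamma$

Define

$$y=\frac B\psi\sum_k\frac{\psi(a_k)}{z-a_k},\qquad x_\varepsilon=P_-\Big(y\sum_{j=1}^K\varepsilon^{j-1}B^{-j}\Big).$$

The function $y$ is analytic on $\overline{\mathbb D}$, and neither function depends on $d$. The Gram matrix of the normalized functions $1/(z-a_k)$ has entries of modulus $(1-|b_{a_j}(a_k)|^2)^{1/2}$. By (28) its norm is bounded, so

$$\|\psi y\|^2\lesssim\sum_ks_k/r_k=N^2.$$

We have $(B-\varepsilon)\sum_{j=1}^K\varepsilon^{j-1}B^{-j}=1-\varepsilon^KB^{-K}$. The second term of (9) vanishes for $x_\varepsilon$, and so does $P_-(x_\varepsilon F_1)$. Moreover, $\|P_-(x_\varepsilon\psi^\#)\|\to0$ as $d\to\infty$. Hence, for large $d$,

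$$R(x_\varepsilon)\le2|\varepsilon|^{2K-1}\|\psi y\|\lesssim N^{-1+1/K}.\tag{32}$$

At $\varepsilon=0$ we have $x_0=\sum_k1/(z-a_k)$. For $z=e^{-is}$ with $2^{-N/2}\le s\le1$,

$$\Im(zx_0)=\sum_k\frac{(1-r_k)\sin(s+s_k)}{|1-(1-r_k)e^{i(s+s_k)}|^2}\gtrsim\sum_k\frac1{s+s_k}\gtrsim\frac Ns.$$

Thus $\|x_0\|_v^2\gtrsim N^3$. By (29), the $v$-weighted mean of $x_0$ is $O(N)$. Therefore $\min_\beta\|x_0-\beta\|_v\gtrsim N^{3/2}$.

The function $\varepsilon\mapsto\min_\beta\|x_\varepsilon-\beta\|_v$ is a seminorm of a polynomial in $\varepsilon$, so it is subharmonic. We can therefore choose the argument of $\varepsilon$ so that $D(x_\varepsilon)\gtrsim N^{3/2}$. With (32), this gives $\gamma\lesssim N^{-5/2+1/K}$.

### C. The Lower Bound on $h$

Let $|u|=1$ and $\ell=R(u)$, and let $G$ be the projection of $uF$ onto $\mathcal P$. Put $\rho=|G-uF|/|\psi|$, so that $\|\rho\|_v\lesssim\ell$.

By (30) and the maximum principle, $|F_2^\#/\psi-1|\le1/2$ on $\overline{\mathbb D}$. Hence $X=G/\psi$ and $V=G_2^\#/F_2^\#$ are analytic there. On $\mathbb T$,

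$$|X-u\vartheta|=\rho,\qquad|V-\bar u|\le2\rho,\qquad|VX-\vartheta|\lesssim\rho+\rho^2.\tag{33}$$

Let $\pi_k$ be the principal part of $X_1B^{-K}$ at $a_k$. Then

$$P_+u=P_+(u-\bar V),\qquad P_-u=P_-(u-X_1B^{-K})+\sum_k\pi_k.$$

By (27) and (33),

$$D(u)\lesssim N\ell+\sum_k\|\pi_k\|_v.\tag{34}$$

To estimate $\pi_k$, set $\sigma_k=(r_ks_k)^{1/2}$ and $m_k=\ell/\sigma_k$. The multiplier $O_k=(1+t-z)/(1+s_k-z)$ satisfies $|O_k|\le\min(1,v/s_k)$ on $\mathbb T$, and $|O_k|\asymp1$ on $\Delta_k$. The Poisson kernels of points of $\Delta_k$ are $O(1/r_k)$. So on $\Delta_k$,

$$\mathcal H(\rho^2|O_k|)\lesssim m_k^2,\qquad\mathcal H(\rho|O_k|)\lesssim m_k.$$

Applying the Poisson formula to $O_kX$ and $O_k(VX-\vartheta)$ gives

$$|X|\lesssim1+m_k,\qquad|VX-\vartheta|\lesssim m_k+m_k^2\qquad\text{on }\Delta_k.\tag{35}$$

For any $A$ analytic on $\Delta_k$, Cauchy's formula and (29) give

$$\|\pi_k\|_v\lesssim\sigma_k\max_{\partial\Delta_k}|X_1B^{-K}-A|.\tag{36}$$

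Fix a small constant $c_0>0$, and consider two cases.

*Case $m_k\le c_0/N$.* By (31) and (35), $V$ has no zero in $\Delta_k$. On $\partial\Delta_k$ we have $|VX_1|\gtrsim1$ and $|X_1|\lesssim1$, so $|V|\gtrsim1$. Hence $|X_1B^{-K}-1/V|\lesssim m_k$ there. Taking $A=1/V$ in (36) gives $\|\pi_k\|_v\lesssim\ell$.

*Case $m_k>c_0/N$.* Taking $A=0$ gives $\|\pi_k\|_v\lesssim\sigma_k+\ell$. In this case $\sigma_k<N\ell/c_0$. The $\sigma_k$ form a geometric sequence, so their sum over all such $k$ is $O(N\ell)$.

Thus $\sum_k\|\pi_k\|_v\lesssim N\ell$, and (34) gives $h\gtrsim1/N$. Finally, given $p<5/2$, choose $K$ with $1/K<5/2-p$. Then $\gamma/h^p\to0$ as $N\to\infty$. ∎

## APPENDIX IV
## PROOF OF THEOREM 3

### A. Sampling Preserves the Gap

Define $R_n$ and $\gamma_n$ by (3) and (4), using the norm $\|\cdot\|_n$. Since $h>0$, $F$ has no zero on $\mathbb T$. Its outer function $\phi$ is therefore a polynomial of degree at most $d$ with no zeros in $\overline{\mathbb D}$.

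The number $\gamma$ is the sine of the angle between $\{xF\}\ominus\mathbb CF$ and $\mathcal P\ominus\mathbb CF$. The angle is symmetric in the two spaces, so

$$\gamma=\min\big\{\|Y\|:\ Y=(F\wedge G)/\phi,\ G\in\mathcal P,\ G\perp F,\ \|G\|=1\big\}.\tag{37}$$

The same formula holds for $\gamma_n$, with $\|Y\|_n$ in place of $\|Y\|$.

We claim that $|\phi'/\phi|\lesssim\tau/h^2$ on $\mathbb T$. Fix $\zeta\in\mathbb T$, and put

$$r=h^2/(100\tau),\qquad a=(1-r)\zeta,\qquad\phi_a=(\phi-\phi(a))/(z-a).$$

The constant attaining $D(k_a)$ is $\beta=\langle\phi_a,\phi\rangle/\|\phi\|^2$. The polynomial $\phi_a$ is a sum of $d$ backward shifts of $\phi$, with coefficients of modulus at most one. Hence $|\beta|\le d$.

The polynomial $p=\phi_a-\beta\phi$ is the analytic part of $(k_a-\beta)\phi$. By (12), $\|p\|\le|\phi(a)|/(h\sqrt r)$. Moreover,

$$\big(1-\beta(z-a)\big)\phi(z)=\phi(a)+(z-a)p(z).$$

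For $|z-\zeta|\le r$ we have $|p(z)|\le2\sqrt\tau\|p\|$. It follows that $|(z-a)p(z)|\le\frac25|\phi(a)|$, while $|\beta(z-a)|\le1/50$. So $|\phi|\asymp|\phi(a)|$ on this disc, and Cauchy's estimate proves the claim.

The finite Blaschke product $\Theta=z^{2d+1}\bar\phi/\phi$ therefore satisfies $\|\Theta'\|_\infty\lesssim\tau/h^2$. Each $Y$ in (37) lies in $H^2\ominus\Theta H^2$, and so obeys the Bernstein inequality $\|Y'\|\le\|\Theta'\|_\infty\|Y\|$; compare [19]. To verify it, let $K_\zeta=(1-\overline{\Theta(\zeta)}\Theta)/(1-\bar\zeta z)$. Then $Y'(\zeta)=\langle Y,zK_\zeta^2\rangle$ and $\int|K_\zeta|^2=|\Theta'(\zeta)|$, and Schur's test applies.

Comparing a Riemann sum with its integral now gives

$$\big|\|Y\|_n^2-\|Y\|^2\big|\le\frac{4\pi}n\|Y\|\|Y'\|\lesssim\frac{\tau}{nh^2}\|Y\|^2.$$

Hence $\gamma/2\le\gamma_n\le2\gamma$ when $n\ge C\tau/h^2$.

### B. The Error Bound

Changing the phase of each $\tilde F(z_j)$ does not change the possible outputs. By (5), we may therefore assume that $E=\tilde F-F$ satisfies

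$$|E(z_j)|\le C|\eta_j|\le\gamma_n|F(z_j)|/10.$$

Normalize $\|F\|=1$. The minimizer $x$ in step 2 then has $9/11\le\|xF\|_n\le11/9$. Its objective value is at most $\|E\|_n$, because the constant $1$ is feasible.

Write $x=\beta+y$ with $yF\perp F$ on the grid. Then $|\beta|\le11/9$, and

$$\gamma_n\|yF\|_n\le R_n(x)\le(1+|\beta|)\|E\|_n+\tfrac1{10}\gamma_n\|yF\|_n.$$

So $\|yF\|_n\le3\|E\|_n/\gamma_n\le3/10$, and therefore $|\beta|\ge1/2$. Pointwise, $|u-\beta/|\beta||\le2|y|/|\beta|\le4|y|$. Since $\Pi$ is a contraction that fixes $F$,

$$\operatorname{dist}(\hat F,\mathbb TF)\le\|E\|_n+4\|yF\|_n\lesssim\|\eta\|_n/\gamma.$$

### C. The Bound Is Attained

Let $G$ attain the sampled version of (37). On the grid, write $G=xF+E$ with $E\perp F$ pointwise, so that $\|E\|_n=\gamma_n$. For $\zeta\in\{1,i\}$ and small $t>0$, supply the data $M(\tilde F)$, where

$$\tilde F=\frac{F+t\zeta G}{1+t\zeta x}=F+t\zeta E+O(t^2).$$

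The noise satisfies $\|\eta\|_n\lesssim t\gamma_n$.

The objective in step 2 vanishes at multiples of $1+t\zeta x$. For small $t$ these are its only zeros, since $\gamma_n>0$ and eigenvalues are continuous. Up to a global phase, the output is therefore

$$\hat F=F+t\,\Pi\big(iF\,\Im(\zeta x)+\zeta E\big)+O(t^2).$$

Thus $\langle\hat F,G\rangle=tA_\zeta+O(t^2)$, where $A_\zeta=i\langle F\,\Im(\zeta x),G\rangle_n+\zeta\gamma_n^2$. We have

$$A_1-iA_i=\langle xF,G\rangle_n+2\gamma_n^2=1+\gamma_n^2.$$

So $|A_\zeta|\ge1/2$ for one of the two choices of $\zeta$. Since $G\perp F$ and $\|G\|=1$, for small $t$ we obtain

$$\operatorname{dist}(\hat F,\mathbb TF)\ge t/3\gtrsim\|\eta\|_n/\gamma.$$

This completes the proof. ∎
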